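\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}

\begin{document}
\title{Targeted Principal Components Regression\\ with More Predictors than Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Targeted principal components regression maximizes a joint pseudo-likelihood for responses and predictors. It is known to be consistent when the number of predictors $p$ is of smaller order than the number of observations $n$, and asymptotically normal when $p$ is fixed. We determine how far in $p$ these conclusions can be taken when eigenvalues are bounded. With $k$ components, maximizing the same pseudo-likelihood under split-sample moment constraints makes the largest error in the regression coefficients vanish if $p=o(n^{1+1/(2k-1)})$, and the largest error in all parameters vanish if $p=o(n^{1+1/(2k)})$. The observations may be dependent and need only four moments. Both conditions are necessary for every estimator, even with normal data: the minimax rates for a coefficient and for the error precision are $n^{-1/2}(1+p/n)^{k-1/2}$ and $n^{-1/2}(1+p/n)^{k}$, truncated at one. We also obtain root-$n$ asymptotically normal coefficient estimators whenever $p=O(n)$, which is again the largest possible range. The original estimator is in general correctly centered only if $p=o(\sqrt n)$.
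\end{abstract}

\section{Introduction}

Principal components regression replaces $p$ predictors by $k$ linear combinations of them before regressing $r$ responses. \citet{Ekvall} proposed letting the responses take part in the choice of those combinations, through a joint pseudo-likelihood, and called the method targeted principal components regression. His theory requires the sample covariance matrix to be consistent in spectral norm, which for independent observations means $p=o(n)$. When $p\ge n$ the responses can typically be interpolated and the estimator does not exist. It may seem that little can be done in that case unless the leading eigenvalues diverge, because for large $p/n$ the leading sample eigenvectors are nearly orthogonal to the population ones \citep[see][]{Paul}. We show that the parameters can nevertheless be estimated when $p$ is polynomially larger than $n$, and we find the exact exponents.

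To fix notation, let $Z_i=[Y_i^\T,X_i^\T]^\T\in\R^d$, $d=r+p$, $i=1,\dots,n$. The parameter is $\theta=(\beta,\Omega,\tau,\Psi)$, where $\beta\in\R^{p\times r}$ holds the regression coefficients and $\Omega$ is the precision matrix of the errors. The model says that the second moment matrix of $Z_i$ is
\begin{equation}\label{eq:model}
\Sigma(\theta)=\begin{bmatrix}\Omega^{-1}+\beta^\T\Sigma_X\beta&\beta^\T\Sigma_X\\ \Sigma_X\beta&\Sigma_X\end{bmatrix},\qquad
\Sigma_X=\tau I_p+\Psi,\quad \Psi=UDU^\T,\quad \beta=U\gamma .
\end{equation}
Here $U\in\R^{p\times k}$ has orthonormal columns, $D$ is diagonal and non-negative, and $\gamma\in\R^{k\times r}$. With $S=n^{-1}\sum_iZ_iZ_i^\T$, Ekvall's estimator $\hat\theta$ minimizes
\[
G_n(\theta)=\log|\Sigma(\theta)|+\tr\{\Sigma(\theta)^{-1}S\}.
\]
Let $\theta_*$ be the true parameter and $\Sigma_*=\Sigma(\theta_*)$. Theorem 2.2 of \citet{Ekvall} states that, for fixed $k$ and $r$, $\hat\theta$ is consistent in spectral norm if the eigenvalues of $\Sigma_*$ are bounded away from zero and infinity, $\|S-\Sigma_*\|=o_p(1)$, and $\tr(S-\Sigma_*)=o_p(1)$. His Theorem 2.4 gives a root-$n$ limit for fixed $p$.

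In spectral norm no estimator is consistent beyond $p=o(n)$, by the lower bounds for spiked covariance matrices \citep{CaiMaWu}. That leaves open whether the coefficients themselves, and the error covariance, can be learned. Our main result answers this. We restrict the minimization of $G_n$ to parameters that agree with some split-sample moments. The resulting estimator exists for every $p$ and remains consistent in spectral norm when Ekvall's conditions hold as well. Its largest entrywise error tends to zero for $p=o(n^{1+1/(2k)})$, and the largest error in $\beta$ does so for $p=o(n^{1+1/(2k-1)})$. Matching lower bounds show that neither range can be enlarged. For the coefficients the boundary is thus $n^2$ with one component, $n^{4/3}$ with two, and $n^{6/5}$ with three.

The exponents have a simple explanation. For $r=1$ and a fixed vector $a$, the numbers $a^\T\Sigma_X^l\Sigma_{XY}$, $l\ge0$, are the moments of a signed measure with $k$ atoms, and $a^\T\beta$ is its moment of order $-1$. Such a measure is determined by the moments of orders $0,\dots,2k-1$, and each additional order multiplies the estimation error by $(1+p/n)^{1/2}$. The harder part is to prove that no other feature of the data does better.

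The closest earlier work concerns the explained variance in a linear model. \citet{Dicker} estimates it by moments. \citet{KongValiant} use unbiased estimators of $\beta^\T\Sigma_X^l\beta$ and polynomial approximation of $1/x$ to reach a given accuracy with $n=o(p)$. They and \citet{VerzelenGassiat} also give lower bounds, by moment matching, which rule out consistency for unrestricted $\Sigma_X$ when $p\ge n^{1+\delta}$. As far as we know, the rates and thresholds for a given number of components have not been determined. Our upper bounds combine moments of the Kong--Valiant type with the interpolation argument that \citet{WuYang} use for finite mixtures. The matrices $\Sigma_X^l\Sigma_{XY}$ also underlie partial least squares \citep{Helland}, whose theory for $p>n$ relies on a signal that grows with $p$ \citep{CookForzani}. For conventional principal components regression, \citet{GreenRomanov} compute the limiting risk when $p/n$ converges. General bias corrections for smooth functionals use independent blocks as we do \citep{KoltchinskiiLi}, and give asymptotic normality in regression when $p\log^2n=o(n)$ \citep{ChangKuchibhotla}. Our lower bound uses posterior overlaps and Gaussian integration by parts, tools familiar from the study of a single spiked matrix \citep[e.g.][]{ElAlaouiJordan}, and applies them along a chain of such matrices.

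\section{Asymptotic properties}
\subsection{Consistency}

Throughout, $k$ and $r$ are fixed, $1\le k<p$, and $p$ and $\theta_*$ may depend on $n$. All proofs are in Appendix~\ref{app}. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\theta\|_M$ for the largest spectral norm of the four components of $\theta$, and $\|\cdot\|_\infty$ for the largest absolute entry. Let $\Theta_c$ be the compact set of $\theta$ that satisfy \eqref{eq:model} and for which the eigenvalues of $\Sigma(\theta)$ lie in $[c^{-1},c]$. Since $D$ may be singular, $k$ need only be an upper bound on the number of components. Define
\[
\rho_j=n^{-1/2}(1+p/n)^{j/2}.
\]
We use the following conditions, in which $c$ and $c_1$ do not depend on $n$.
\begin{itemize}
\item[(A)] $\theta_*\in\Theta_c$ and $\E(Z_iZ_i^\T)=\Sigma_*$ for every $i$.
\item[(B)] $\var(\sum_{i\in I}u^\T Z_iZ_i^\T v)\le c_1|I|$ for all unit vectors $u,v$ and all intervals $I\subseteq\{1,\dots,n\}$.
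\item[(C)] For a chosen integer sequence $g_n=o(n)$, the total variation distance between the joint law of $(Z_j)_{j\le i}$ and $(Z_j)_{j>i+g_n}$ and the product of their laws tends to zero, uniformly in $i$.
\end{itemize}
Condition (C) is a weak form of absolute regularity. For independent observations it holds with $g_n=0$, and (B) then holds if $\E(u^\T Z_i)^4\le c_1$ for all unit $u$. None of the conditions restricts $p$.

To define the estimator, take $J=2k+8$ blocks of $n_0=\lfloor n/J\rfloor-g_n$ consecutive observations, with $g_n$ observations between neighboring blocks. Let $S^{(j)}$ be the average of $Z_iZ_i^\T$ over block $j$. The matrices $B_l(\theta)=\Sigma_X^l\Sigma_{XY}$ and $N_l(\theta)=\Sigma_{YX}B_l(\theta)$, $0\le l<2k$, are estimated by
\begin{equation}\label{eq:B}
\hat B_l=S_X^{(l+1)}\cdots S_X^{(2)}S_{XY}^{(1)},\qquad \hat N_l=S_{YX}^{(2k+1)}\hat B_l ,
\end{equation}
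where $\hat B_0=S_{XY}^{(1)}$. Let $\bar S$ be the entrywise median of the last seven $S^{(j)}$. Choose an integer $h=h_n\ge1$ and a non-random unit vector $a\in\R^p$ of interest. Let $\mathcal A$ consist of $a$ and the coordinate vectors of the $\min(h,p)$ predictors with the largest diagonal entries in $\bar S$. Put
\begin{align*}
\Delta_n(\theta)={}&\frac{\|\Sigma(\theta)-\bar S\|_\infty}{\rho_1^{1/2}}
+\frac{\|\Sigma_Y(\theta)-S_Y\|+\sum_{l<2k}\|N_l(\theta)-\hat N_l\|}{\rho_{2k}}\\
&+\frac{\sum_{u\in\mathcal A}\sum_{l<2k}\|u^\T\{B_l(\theta)-\hat B_l\}\|}{|\mathcal A|\,\rho_{2k-1}} .
\end{align*}
The constrained estimator is any measurable
\[
\check\theta\in\operatorname*{arg\,min}\Big\{G_n(\theta):\theta\in\Theta_c,\ \Delta_n(\theta)\le\min_{\Theta_c}\Delta_n+h\Big\}.
\]
It exists whatever $p$ is, because the constraint set is non-empty and compact. Finally, let $\epsilon_n=\|S-\Sigma_*\|+d^{-1/2}|\tr(S-\Sigma_*)|$.

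\begin{theorem}\label{thm:upper}
Suppose (A)--(C) hold.
\begin{itemize}
\item[(a)] For any sequences $p$ and $h$,
\[
\|a^\T(\check\beta-\beta_*)\|=O_p(h^2\rho_{2k-1}),\qquad \|\check\Omega-\Omega_*\|=O_p(h\rho_{2k}),
\]
and $|\check\tau-\tau_*|+\|\check\Psi-\Psi_*\|_\infty=O_p(h\rho_1^{1/2})$.
\item[(b)] If $h\to\infty$ and $h^2\rho_{2k-1}\to0$, then $\|\check\beta-\beta_*\|_\infty=o_p(1)$. If also $h\rho_{2k}\to0$, then $\|\check\theta-\theta_*\|_\infty=o_p(1)$.
\item[(c)] If $h\to\infty$, then $\|\check\theta-\theta_*\|_M\le C\epsilon_n$ with probability tending to one, where $C$ depends only on $c$, $k$ and $r$.
\end{itemize}
\end{theorem}

Part (c) returns the conclusion of Ekvall's theorem when his conditions hold. Parts (a) and (b) require neither a consistent $S$ nor any gap between eigenvalues. A sequence $h$ as in the first half of (b) exists exactly when $p=o(n^{1+1/(2k-1)})$, and as in the second half exactly when $p=o(n^{1+1/(2k)})$. No logarithm is lost by taking the maximum over all entries. The errors are bounded in Frobenius norm, so (b) also holds in the entrywise $\ell_s$ norm for every $s>2$.

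With $h=1$, part (a) gives the rates $\rho_{2k-1}$ and $\rho_{2k}$. The next theorem shows that they are optimal, and that this is not caused by degenerate parameters. Let $\Lambda=\tau I_k+D$ have diagonal $\lambda_1\ge\dots\ge\lambda_k$, set $\lambda_{k+1}=\tau$, and let $\gamma_j^\T$ be the $j$th row of $\gamma$. Call $\theta\in\Theta_c$ \emph{regular} if $\lambda_j-\lambda_{j+1}\ge c^{-1}$ and $\|\gamma_j\|\ge c^{-1}$ for $j=1,\dots,k$.

\begin{theorem}\label{thm:lower}
Let the $Z_i$ be independent $\mathcal N\{0,\Sigma(\theta)\}$. There are $c_0,\eta>0$, depending only on $k$, such that for all $c\ge c_0$, $n\ge1$ and $p>k$, every estimator $T$ satisfies
\[
\sup_\theta\pr_\theta\{|T-\beta_{11}|\ge\eta\min(1,\rho_{2k-1})\}\ge\frac14,\qquad
\sup_\theta\pr_\theta\{|T-\Omega_{11}|\ge\eta\min(1,\rho_{2k})\}\ge\frac14 ,
\]
where the suprema are over regular $\theta\in\Theta_c$.
\end{theorem}

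The two theorems together give the exact limits of consistency.

\begin{corollary}
Let $c\ge c_0$. An estimator of $\beta$ that is consistent in $\|\cdot\|_\infty$ along every sequence of distributions satisfying (A)--(C) exists if and only if $p=o(n^{1+1/(2k-1)})$. Such an estimator of $\theta$ exists if and only if $p=o(n^{1+1/(2k)})$. A root-$n$ consistent estimator of a given coefficient exists if and only if $p=O(n)$.
\end{corollary}

\subsection{Asymptotic distribution}\label{sec:norm}

We now obtain normal limits for the coefficients in the whole range $p=O(n)$. In this section unmarked parameters are the true ones. Let $Q=I_p-UU^\T$, $M=\tau^{-1}D^2\Lambda^{-1}+\tau\gamma\Omega\gamma^\T$ and, with $\veps=y-\beta^\T x$,
\begin{equation}\label{eq:phi}
\phi(z)=U\Lambda^{-1}U^\T x\veps^\T+Qx\,(\tau^{-1}x^\T U\Lambda^{-1}D+\veps^\T\Omega\gamma^\T)M^{-1}\gamma .
\end{equation}
Write $\bar\phi=n^{-1}\sum_i\phi(Z_i)$. We first find how far the unconstrained estimator can go.

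\begin{proposition}\label{prop:tpcr}
Suppose $\theta_*\in\Theta_c$, $\lambda_k-\tau\ge c^{-1}$, $\epsilon_n=o_p(1)$ and $\|\hat\theta-\theta_*\|_M=o_p(1)$. Then $\|\hat\beta-\beta-\bar\phi\|=O_p(\epsilon_n^2)$. If in addition the $Z_i$ are independent $\mathcal N(0,\Sigma_*)$, $p\to\infty$ and $p=o(n)$, then $\epsilon_n^2=O_p(p/n)$ and
\[
U^\T(\hat\beta-\beta-\bar\phi)=-\frac pn\{\Lambda^{-1}DM^{-1}\gamma+o_p(1)\}.
\]
\end{proposition}

The two convergence assumptions hold under the conditions of Ekvall's consistency theorem. For normal data with $\|\beta\|$ bounded away from zero, the fixed-$p$ limit therefore remains valid for all linear combinations of $\hat\beta$ if and only if $p=o(\sqrt n)$. For normal data the variance in that limit is
\begin{equation}\label{eq:var}
\var\{a^\T\phi(Z_1)b\}=(a^\T U\Lambda^{-1}U^\T a)(b^\T\Omega^{-1}b)+\|Qa\|^2\,b^\T\gamma^\T M^{-1}\gamma b .
\end{equation}
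The second term is the cost of estimating the column space of $\Psi$. It is absent from Corollary 2.1 in the arXiv version of \citet{Ekvall}, so the oracle property stated there fails when $\beta\ne0$. The discrepancy comes from the tangent cone in his Theorem 2.6, whose proof uses $QC=0$ for a tangent direction $C$ of $\Psi$, although only $QCQ=0$ holds.

To remove the bias, we express the linearization of $\hat\beta$ through the matrices $B_l$. Let $\pi(x)=\prod_{j\le k}(x-\lambda_j)^2$ and $\Pi=\tau\Omega\gamma^\T M^{-1}\gamma$, and define the $r\times r$ matrix polynomial $F(x)=\sum_{l=0}^{2k}x^lF_l$ by
\begin{equation}\label{eq:F}
I_r-xF(x)=\frac{\pi(x)}{\pi(0)}\Big(1-\frac x\tau\Big)I_r+\frac{x\pi(x)}{\tau\pi(\tau)}(I_r-\Pi).
\end{equation}
Let $\check F_l$ be $F_l$ evaluated at $\check\theta$, computed with $h=1$. For $l\le2k$, let $\tilde B_l$ be the average of the product $\hat B_l$ in \eqref{eq:B} over all orderings of the $J$ blocks. Define
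\[
\tilde\beta=\sum_{l=0}^{2k}\tilde B_l\check F_l ,
\]
with $\tilde\beta=\check\beta$ if $\check D$ is singular.

\begin{theorem}\label{thm:clt}
Suppose (A)--(C) hold and $\theta_*$ is regular. Let $a\in\R^p$ and $b\in\R^r$ be non-random unit vectors.
\begin{itemize}
\item[(a)] If $p=o(n)$, then $a^\T(\tilde\beta-\beta)b=a^\T\bar\phi\,b+o_p(n^{-1/2})$.
\item[(b)] Suppose $p=O(n)$, $g_n=0$, and the $Z_i$ are independent and identically distributed with mean zero and bounded sub-Gaussian norm. If $v_n=\var\{a^\T\phi(Z_1)b\}$ is bounded away from zero, then there are non-random $\sigma_n$ with $v_n\le\sigma_n^2\le v_n+O(p/n)$ such that $\sqrt n\,a^\T(\tilde\beta-\beta)b/\sigma_n$ tends in distribution to $\mathcal N(0,1)$.
\end{itemize}
\end{theorem}

By (a), $\tilde\beta$ has for every $p=o(n)$ the influence function that $\hat\beta$ has for fixed $p$, also with dependent data. Part (b) allows any bounded ratio $p/n$, including ratios at which the leading sample eigenvectors are uninformative. For normal data with $r=1$, its condition on $v_n$ follows from \eqref{eq:var} and regularity.

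\section{Implementation}

The constrained minimization is non-convex, and we claim no efficient algorithm for it. For a given coefficient, or for $\Omega$, it can be avoided. The matrices in \eqref{eq:B} take $O(np)$ operations to compute, and what remains is a problem of fixed dimension. Given matrices $m_0,\dots,m_{2k-1}$ of equal size, minimize
\begin{equation}\label{eq:fit}
\sum_{l<2k}\Big\|m_l-\sum_{j=1}^kx_j^lw_j\Big\|\quad\text{over } x_j\in[c^{-1},c],\ \|w_j\|\le c^2,
\end{equation}
and let $m_{-1}=\sum_jw_j/x_j$ at a minimizer.

\begin{proposition}\label{prop:fit}
Suppose (B) and (C) hold, $\E(Z_iZ_i^\T)=\Sigma_*$ has eigenvalues in $[c^{-1},c]$, and the columns of $\beta_*=\Sigma_{X*}^{-1}\Sigma_{XY*}$ lie in the sum of at most $k$ eigenspaces of $\Sigma_{X*}$. If $m_l=a^\T\hat B_l$, then $m_{-1}=a^\T\beta_*+O_p(\rho_{2k-1})$. If $m_l=\hat N_l$, then $S_Y-m_{-1}=\Omega_*^{-1}+O_p(\rho_{2k})$.
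\end{proposition}

The proposition does not assume that $\Sigma_{X*}$ is spiked or that the relevant eigenvectors are the leading ones. With Theorem~\ref{thm:lower}, it shows that the same rates are minimax in the larger model behind partial least squares and predictor envelopes \citep{Helland,CookHellandSu}.

Confidence intervals need no formula for $\sigma_n$. Split the sample into a fixed number, at least two, of equal parts and compute $a^\T\tilde\beta b$ on each. Under the conditions of Theorem~\ref{thm:clt}(b) the results are independent and asymptotically normal with the right mean and a common variance. Student's interval based on them thus has the nominal asymptotic coverage.

\section{Final remarks}

With bounded eigenvalues, the number of components determines how many predictors can be handled. An unnecessarily large $k$ costs only constants in the rates when $p=O(n)$, but costs a factor $p/n$ per component beyond that.

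The results have some limits. Conditions (B) and (C) are not needed in Ekvall's theorem, which assumes the convergence of $S$ instead. Our estimators use the bound $c$. Entrywise consistency concerns the parameters and does not imply consistent prediction. Theorem~\ref{thm:clt} treats only $\beta$ and assumes regularity, and we do not claim that $\sigma_n$ is the smallest possible when $p$ is proportional to $n$. Exact constants, and the case of growing $k$, are not addressed here.

\appendix
\section{Technical details}\label{app}

The letter $C$ denotes constants that do not depend on $n$, $p$ or $h$. By (C) and induction, the joint law of the $J$ blocks is within total variation distance $o(1)$ of the product of their laws. In proving $O_p$ and $o_p$ statements about functions of the blocks, we may therefore take the blocks to be independent. Let $E_j=S^{(j)}-\Sigma_*$. We begin with three lemmas for Theorem~\ref{thm:upper}.

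\begin{lemma}\label{lem:prod}
Suppose the blocks are independent, (B) holds, $\E(Z_iZ_i^\T)=\Sigma_*$ and $\|\Sigma_*\|\le c$. For distinct $j_1,\dots,j_s$ and non-random $u,v,A_1,\dots,A_{s-1}$ of norm at most one,
\[
\E(u^\T E_{j_1}A_1E_{j_2}\cdots A_{s-1}E_{j_s}v)^2\le Cn^{-1}(d/n)^{s-1}.
\]
Hence $\E\|a^\T\{\hat B_l-B_l(\theta_*)\}\|^2\le C\rho_l^2$ for every unit $a$, and $\E\|\hat N_l-N_l(\theta_*)\|^2\le C\rho_{l+1}^2$.
\end{lemma}

\begin{proof}
By (B), $\E(u^\T E_jw)^2\le C\|w\|^2/n$ for non-random $w$. Summing over a basis of vectors $u$ gives $\E\|E_jw\|^2\le Cd\|w\|^2/n$. Apply the first bound to $E_{j_1}$ and the second to each later factor, conditioning each time on the factors to the right. For the last claims, substitute $S^{(j)}=\Sigma_*+E_j$ in \eqref{eq:B} and expand. The terms have at most $l+1$ and $l+2$ random factors, respectively.
\end{proof}

The next lemma is a version of the moment comparison of \citet{WuYang}.

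\begin{lemma}\label{lem:interp}
Let $\nu$ be a matrix-valued measure carried by at most $2k$ points of $[c^{-1},c]$. If $f$ and its first $2k-1$ derivatives are bounded by one on that interval, then $\|\int f\,\dd\nu\|\le C\max_{0\le l<2k}\|\int x^l\,\dd\nu\|$.
\end{lemma}

\begin{proof}
On the points $x_1,\dots,x_s$ carrying $\nu$, $f$ equals its Newton interpolant $\sum_{j\le s}f[x_1,\dots,x_j]\prod_{i<j}(x-x_i)$. Each divided difference equals $f^{(j-1)}(x')/(j-1)!$ for some $x'$ in the interval. The interpolant thus has degree below $2k$ and coefficients bounded in terms of $c$ and $k$.
\end{proof}

For $\theta\in\Theta_c$, with $u_j$ the columns of $U$, define
\[
\nu_{\theta,u}=\sum_{j\le k}\lambda_j(u^\T u_j)\gamma_j^\T\delta_{\lambda_j},\qquad \mu_\theta=\sum_{j\le k}\lambda_j^2\gamma_j\gamma_j^\T\delta_{\lambda_j}.
\]
Their moments of order $l\ge0$ are $u^\T B_l(\theta)$ and $N_l(\theta)$, and their moments of order $-1$ are $u^\T\beta$ and $\Sigma_Y-\Omega^{-1}$.

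\begin{lemma}\label{lem:basic}
If $\theta,\theta_*\in\Theta_c$ and $G_n(\theta)\le G_n(\theta_*)$, then $\|\theta-\theta_*\|_M\le C\epsilon_n$.
\end{lemma}

\begin{proof}
Let $H=\Sigma(\theta)^{-1}-\Sigma_*^{-1}$. The function $A\mapsto-\log|A|+\tr(A\Sigma_*)$ is stationary at $\Sigma_*^{-1}$, and its Hessian is at least $c^{-2}$ times the identity on the segment from there to $\Sigma(\theta)^{-1}$. Thus $\|H\|_F^2\le2c^2|\tr\{H(S-\Sigma_*)\}|$.

Since $\Sigma(\theta)-\tau I_d$ has rank at most $k+r$, we can write $H=tI_d+H_0$, where $H_0$ has rank at most $2(k+r)$ and $t$ is an eigenvalue of $H$ or zero. In particular $\|H_0\|\le2\|H\|$. Write also $S-\Sigma_*=eI_d+E_0$ with $\tr E_0=0$, so that $\|E_0\|\le2\|S-\Sigma_*\|$. Then
\[
|\tr\{H(S-\Sigma_*)\}|=|e\tr H+\tr(H_0E_0)|\le C\epsilon_n\|H\|_F .
\]
It follows that $\|\Sigma(\theta)-\Sigma_*\|\le c^2\|H\|\le C\epsilon_n$. Finally, $\theta$ is a Lipschitz function of $\Sigma$ on $\Theta_c$, because $\tau=\lambda_{\min}(\Sigma_X)$, $\Psi=\Sigma_X-\tau I_p$, $\beta=\Sigma_X^{-1}\Sigma_{XY}$, and $\Omega$ is a block of $\Sigma^{-1}$.
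\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that $\Delta_n(\theta_*)=O_p(1)$. If a median of seven numbers errs by more than $t$, then so do at least four of the numbers. By Chebyshev's inequality and independence,
\[
\pr(\|\bar S-\Sigma_*\|_\infty>t)\le35d^2\{C/(nt^2)\}^4 ,
\]
so $\|\bar S-\Sigma_*\|_\infty=O_p(d^{1/4}n^{-1/2})=O_p(\rho_1^{1/2})$. The second term of $\Delta_n(\theta_*)$ is $O_p(1)$ by (B) and Lemma~\ref{lem:prod}. So is the third, by the same lemma conditionally on $\mathcal A$, which depends only on the last seven blocks. Consequently $\Delta_n(\check\theta)+\Delta_n(\theta_*)\le2\Delta_n(\theta_*)+h=O_p(h)$.

(a) By the triangle inequality and $|\mathcal A|\le h+1$, the moments of orders $0,\dots,2k-1$ of $\nu_{\check\theta,u}-\nu_{\theta_*,u}$ are $O_p(h^2\rho_{2k-1})$, uniformly in $u\in\mathcal A$. Lemma~\ref{lem:interp} with $f$ a multiple of $1/x$ gives
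\begin{equation}\label{eq:screened}
\max_{u\in\mathcal A}\|u^\T(\check\beta-\beta_*)\|=O_p(h^2\rho_{2k-1}).
\end{equation}
Likewise $\Sigma_Y(\check\theta)-\Sigma_{Y*}$ and the corresponding moments of $\mu_{\check\theta}-\mu_{\theta_*}$ are $O_p(h\rho_{2k})$. The lemma gives that rate for $\check\Omega^{-1}$, and hence for $\check\Omega$.

Next, $\|\Sigma(\check\theta)-\Sigma_*\|_\infty=O_p(h\rho_1^{1/2})$. For every $\theta$, the leading $(k+1)\times(k+1)$ submatrix of $\Sigma_X$ has smallest eigenvalue $\tau$, because $\Psi$ has rank at most $k$. Weyl's inequality now gives the rate for $\check\tau$, and that for $\check\Psi=\Sigma_X(\check\theta)-\check\tau I_p$ follows.

(b) The assumptions imply $h\rho_1^{1/2}\to0$. By \eqref{eq:screened}, it remains to treat coordinate vectors $e_j\notin\mathcal A$. Since $\tr\Psi_*\le kc$, one of the $h$ selected coordinates $i$ has $(\Psi_*)_{ii}\le kc/h$. The selection rule then gives $(\Psi_*)_{jj}\le kc/h+2\|\bar S-\Sigma_*\|_\infty$. Hence $(\Psi_*)_{jj}$ and $\check\Psi_{jj}$ are $o_p(1)$, uniformly over such $j$. For every $\theta\in\Theta_c$,
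\[
\tau e_j^\T\beta=e_j^\T\Sigma_{XY}-e_j^\T\Psi\beta,\qquad\|e_j^\T\Psi\beta\|\le C\Psi_{jj}^{1/2}.
\]
Use this at $\check\theta$ and $\theta_*$. As $\check\tau$ and the entries of $\Sigma_{XY}(\check\theta)$ are uniformly consistent, $\|e_j^\T(\check\beta-\beta_*)\|=o_p(1)$ uniformly over such $j$. The claim for $\check\theta$ follows from (a).

(c) Since $\Delta_n(\theta_*)=O_p(1)$ and $h\to\infty$, $\theta_*$ satisfies the constraint with probability tending to one. On that event Lemma~\ref{lem:basic} applies to $\check\theta$.
\end{proof}

We turn to Theorem~\ref{thm:lower}. Its main ingredient says that, in a chain of noisy rank-one matrices, the information about the last link decreases by a factor of order $n/m$ with every link.

\begin{lemma}\label{lem:chain}
Fix $q\ge1$. Let $d_j=n$ for even $j$ and $d_j=m$ for odd $j$. Let $\xi_j\in\R^{d_j}$, $0\le j\le q$, and $\mathcal E_j\in\R^{d_{j-1}\times d_j}$, $1\le j\le q$, be independent with independent standard normal entries. Put
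\[
W_j=(s_j/m)^{1/2}\xi_{j-1}\xi_j^\T+\mathcal E_j,\qquad s_1=\dots=s_{q-1}=2,\quad s_q=s\in[0,2],
\]
and let $P_s$ be the law of $\mathcal D=(\xi_0,W_1,\dots,W_q)$. If $m/n$ exceeds an absolute constant, then
\[
\mathrm{KL}(P_s,P_0)\le C(z+z^2),\qquad z=s\{1+\sqrt n\,(n/m)^{q/2}\},
\]
where $\mathrm{KL}$ is the Kullback--Leibler divergence and $C$ depends only on $q$.
\end{lemma}

\begin{proof}
Let $\xi^0=(\xi_0,\dots,\xi_q)$, and let $\xi^1,\xi^2$ be drawn independently from its conditional law given $\mathcal D$. The three are exchangeable and each is standard normal. Put $R_j^{il}=(\xi_j^i)^\T\xi_j^l$ and $x_j=\{\E(R_j^{01})^2/d_j\}^{1/2}$. Jensen's inequality gives $\E(R_j^{01})^2=\E\|\E(\xi_j\xi_j^\T\mid\mathcal D)\|_F^2\ge d_j$, so $x_j\ge1$. As $\xi_0$ is observed, $x_0=(n+2)^{1/2}\le2\sqrt n$. Set $s_{q+1}=x_{q+1}=0$.

The conditional density of $(\xi_1,\dots,\xi_q)$ with respect to the standard normal law is proportional to $e^{\mathcal H(\zeta)}$, where $\zeta_0=\xi_0$ and
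\[
\mathcal H(\zeta)=\sum_{j=1}^q\Big\{(s_j/m)^{1/2}\zeta_{j-1}^\T W_j\zeta_j-\frac{s_j}{2m}\|\zeta_{j-1}\|^2\|\zeta_j\|^2\Big\}.
\]
Fix $1\le j\le q$. This density depends on $\xi_j^0$ through $W_j$ and $W_{j+1}$, and the gradient of $\mathcal H(\xi^l)$ in $\xi_j^0$ is $A^l\xi_j^l$, with $A^l=(s_jR_{j-1}^{0l}+s_{j+1}R_{j+1}^{0l})/m$. Write $(R_j^{01})^2=(\xi_j^0)^\T\xi_j^1R_j^{01}$ and integrate by parts in the normal vector $\xi_j^0$. Differentiating the factor $R_j^{01}$, the weight $e^{\mathcal H(\xi^1)}$ and its normalizing constant gives, in that order,
\begin{equation}\label{eq:stein}
\E(R_j^{01})^2=d_j+\E(R_j^{01}R_j^{11}A^1)-\E(R_j^{01}R_j^{12}A^2).
\end{equation}
Differentiation under the integral is valid because $\mathcal H\le\sum_j\|W_j\|^2/2$. All terms are integrable, being polynomials in variables with normal marginals.

We have $|R_j^{1l}|\le4d_j$ unless $\|\xi_j^1\|^2$ or $\|\xi_j^2\|^2$ exceeds $4d_j$, which has probability at most $2e^{-d_j/2}$. H\"older's inequality on that event gives
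\[
\|R_j^{01}R_j^{1l}\|_{L^2}\le4d_j^{3/2}x_j+Cd_j^2e^{-d_j/8}\le Cd_j^{3/2}x_j .
\]
Apply the Cauchy--Schwarz inequality in \eqref{eq:stein}, divide by $d_jx_j$, and use $x_j\ge1$ and $d_jd_{j\pm1}=nm$. For an absolute constant $C_1$ this yields
\begin{equation}\label{eq:rec}
x_j\le1+C_1(n/m)^{1/2}(s_jx_{j-1}+s_{j+1}x_{j+1}),\qquad1\le j\le q .
\end{equation}

Suppose $\alpha=2C_1(n/m)^{1/2}\le1/4$ and put $y_j=2+2\sqrt n(2\alpha)^j$. Then $y_j\ge1+\alpha(y_{j-1}+y_{j+1})$, $y_0\ge x_0$ and $y_{q+1}\ge x_{q+1}$. By \eqref{eq:rec}, $\max_j(x_j-y_j)_+\le2\alpha\max_j(x_j-y_j)_+$. Hence $x_j\le y_j$ for all $j$ and all $s\in[0,2]$.

Let $\Xi=m^{-1/2}\xi_{q-1}\xi_q^\T$, and let $I(s)$ be the mutual information between $\Xi$ and $W_q$ given the rest of $\mathcal D$. Then $\mathrm{KL}(P_s,P_0)=s\E\|\Xi\|_F^2/2-I(s)$. For a square-integrable signal observed as $\sqrt s\,\Xi$ plus standard normal noise, the derivative in $s$ of the mutual information is half the minimum mean squared error \citep{Guo}. Applied conditionally, this says $I'(s)=\E\|\Xi-\E(\Xi\mid\mathcal D)\|_F^2/2$. Therefore
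\[
\frac{\dd}{\dd s}\mathrm{KL}(P_s,P_0)=\frac12\E\|\E(\Xi\mid\mathcal D)\|_F^2=\frac{\E(R_{q-1}^{01}R_q^{01})}{2m}\le\frac12(n/m)^{1/2}x_{q-1}x_q .
\]
With $\kappa=(n/m)^{1/2}y_{q-1}$, \eqref{eq:rec} for $j=q$ bounds the right side by $\kappa(1+C_1s\kappa)/2$. Integrate in $s$ and note that $s\kappa\le Cz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $r=1$, since further responses can be independent standard normal. Constants in this proof depend only on $k$. Let $m=\lfloor(p-1)/k\rfloor$ and form $k$ disjoint groups of $m$ predictors, none containing the first predictor. Let $v_j\in\R^p$ be supported on group $j$, and let $t\in[0,1]$. With $w_0,\dots,w_k$, $w'$ and the entries of $\mathcal E\in\R^p$ independent standard normal, consider two models for one observation:
\begin{align*}
\text{I:}&\quad Y=w_0+w',& X&=w_0e_1+\sum_{j=1}^{k-1}(w_{j-1}+w_j)v_j+\sqrt t\,w_{k-1}v_k+\mathcal E;\\
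\text{II:}&\quad Y=w_0,& X&=\sum_{j=1}^{k-1}(w_{j-1}+w_j)v_j+(w_{k-1}+\sqrt t\,w_k)v_k+\mathcal E .
\end{align*}
In model I the target is $\beta_{11}$ and we set $q=2k-1$. In model II the target is $\Omega$ and we set $q=2k$.

\emph{The parameters.} Suppose first that all $\|v_j\|=1$. Let $\mathcal T_t$ be the $k\times k$ tridiagonal matrix with diagonal $(2,\dots,2,1+t)$ and off-diagonal entries one, and let $f(t)=\{(I_k+\mathcal T_t)^{-1}\}_{11}$. In model I, $X=L[w_0,\dots,w_{k-1}]^\T+\mathcal E$, where $L^\T L=\mathcal T_t$ and the first row of $L$ is $e_1^\T$. Thus $\tau=1$, $\Psi=LL^\T$, $\beta=L(I_k+\mathcal T_t)^{-1}e_1$ and $\beta_{11}=f(t)$. In model II, with $L=[v_1,\dots,v_k]$, we have $\tau=1$, $\Psi=L\mathcal T_tL^\T$, $\beta=L(I_k+\mathcal T_t)^{-1}e_1$ and $\Omega^{-1}=1-f(t)$.

The matrix $\mathcal T_t$ is positive definite, being the Gram matrix of linearly independent vectors. As it is tridiagonal with non-zero off-diagonal entries, its eigenvalues are simple and its eigenvectors have non-zero first entries. By compactness of $[0,1]$, both models therefore have regular parameters in $\Theta_c$ for large enough $c$. Moreover,
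\[
f'(t)=-\{(I_k+\mathcal T_t)^{-1}\}_{1k}^2=-|I_k+\mathcal T_t|^{-2},
\]
so the targets at $t$ and $t'$ differ by at least $4\eta_1|t-t'|$ for some $\eta_1>0$.

Up to a rotation of the predictors that fixes the first one, each model depends on the $v_j$ only through their norms, and does so smoothly. Hence there are $\delta_0$, $c_0$ and $C_2$ such that, if $\max_j|\|v_j\|^2-1|\le\delta\le\delta_0$, the parameter is regular in $\Theta_{c_0}$ and the target is within $C_2\delta$ of its value at unit norms.

\emph{The case $m>C_0n$}, with $C_0$ chosen below. Draw the $v_j$ independently, with $m^{-1/2}\xi_{2j-1}$ on their supports, where $\xi_{2j-1}\sim\mathcal N(0,I_m)$. Let $\xi_{2j}\in\R^n$ hold the $n$ copies of $w_j$. In the notation of Lemma~\ref{lem:chain} with $s=2t$, the data for group $j$ can be generated as $(W_{2j-1}+W_{2j}^\T)/\sqrt2$, where in model I $W_{2k}$ is an additional matrix of pure noise. The response and the remaining predictors can be generated from $\xi_0$ and independent noise. The sample is thus a randomized function of $\mathcal D$, and the function does not depend on $t$.

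Take $t=\eta_0\min\{1,n^{-1/2}(m/n)^{q/2}\}$, so that $z\le4\eta_0$. By the lemma and Pinsker's inequality, we can fix $\eta_0$ so small that the mixture laws of the sample at $0$ and at $t$ are within total variation distance $1/4$. By Chebyshev's inequality, $\max_j|\|v_j\|^2-1|\le\delta=4(k/m)^{1/2}$ with probability at least $7/8$. Since $t\ge\eta_0n^{-1/2}$, we can choose $C_0$ so large that the lemma applies, $\delta\le\delta_0$ and $C_2\delta\le\eta_1t$.

Suppose that, at every regular parameter, $T$ errs by $\eta_1t$ or more with probability less than $1/4$. Decide between $0$ and $t$ according to which unit-norm target is closer to $T$. Both error probabilities of this test are less than $1/4+1/8$. But their sum is at least $1-1/4$, a contradiction. Since $p\le2km$, $t$ is at least a constant times $\min(1,\rho_q)$, as required.

\emph{The case $m\le C_0n$.} Now $\rho_q\le Cn^{-1/2}$. Fix unit vectors $v_j$ and compare $t=1$ with $t=1-\eta_2n^{-1/2}$, where $\eta_2\le1/2$. The two covariance matrices differ by at most $C\eta_2n^{-1/2}$ in Frobenius norm, so the divergence between the laws of the sample is at most $C\eta_2^2$. For small $\eta_2$ the same testing argument completes the proof.
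\end{proof}

In the next two proofs unmarked parameters are the true ones, and $S_{X\veps}=S_{XY}-S_X\beta$.

\begin{proof}[Proof of Proposition~\ref{prop:tpcr}]
With probability tending to one $\hat\theta\in\Theta_{2c}$ and $\epsilon_n$ is small, and we work on that event. Lemma~\ref{lem:basic} gives $\|\hat\theta-\theta_*\|_M\le C\epsilon_n$. Let $[U,V]$ be orthogonal and $K=V^\T\hat\Psi U(U^\T\hat\Psi U)^{-1}$. Then $\|K\|\le C\epsilon_n$, and $\hat\Psi$ has the column space of $L=U+VK$. Thus $\hat\beta=L\hat\gamma$ and $\hat\tau^{-1}I_p-\hat\Sigma_X^{-1}=L\hat AL^\T$, with $\hat\gamma=\gamma+O(\epsilon_n)$ and $\hat A=\tau^{-1}\Lambda^{-1}D+O(\epsilon_n)$. Remainders are in spectral norm.

The parameter set is invariant under $(\beta,\Psi)\mapsto(R\beta,R\Psi R^\T)$ for orthogonal $R$. Differentiating $G_n$ along these rotations shows that
\[
\Gamma=S_X(\hat\tau^{-1}I_p-\hat\Sigma_X^{-1})+(S_{XY}-S_X\hat\beta)\hat\Omega\hat\beta^\T
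\]
is symmetric. The columns of $L_\perp=V-UK^\T$ are orthogonal to those of $L$, so $\Gamma L_\perp=0$. Hence
\[
0=L_\perp^\T\Gamma U=L_\perp^\T S_XL\hat A+L_\perp^\T(S_{XY}-S_X\hat\beta)\hat\Omega\hat\gamma^\T .
\]
Up to $O(\epsilon_n^2)$, $L_\perp^\T S_XL$ equals $V^\T S_XU-KD$ and $L_\perp^\T(S_{XY}-S_X\hat\beta)$ equals $V^\T S_{X\veps}-\tau K\gamma$. Both are $O(\epsilon_n)$, so
\begin{equation}\label{eq:K}
KM=\tau^{-1}V^\T S_XU\Lambda^{-1}D+V^\T S_{X\veps}\Omega\gamma^\T+O(\epsilon_n^2).
\end{equation}
Also $\hat\gamma$ is the least squares coefficient for the predictors $L^\T X_i$, so
\begin{equation}\label{eq:gamma}
\hat\gamma-\gamma=(L^\T S_XL)^{-1}\big(U^\T S_{X\veps}+K^\T V^\T S_{X\veps}-U^\T S_XVK\gamma-K^\T V^\T S_XVK\gamma\big).
\end{equation}
This is $\Lambda^{-1}U^\T S_{X\veps}+O(\epsilon_n^2)$. As $\hat\beta-\beta=U(\hat\gamma-\gamma)+VK\hat\gamma$ and $M^{-1}$ is bounded, the first claim follows.

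For normal data, $\|S-\Sigma_*\|^2=O_p(p/n)$ \citep[Theorem 4.6.1]{Vershynin} and $\var(\tr S)=O(p/n)$, so $\epsilon_n^2=O_p(p/n)$. Given all $U^\T X_i$ and $\veps_i$, the $p-k$ rows of $V^\T[S_XU,S_{X\veps}]$ are independent centered normal vectors. Their covariance matrix is $\tau/n$ times the sample second moment matrix of $(U^\T X_i,\veps_i)$. The Gram matrix of the $k+r$ columns is therefore $(\tau p/n)\{\operatorname{diag}(\Lambda,\Omega^{-1})+o_p(1)\}$. By \eqref{eq:K}, up to $o_p(p/n)$,
\[
K^\T V^\T S_{X\veps}=\frac{\tau p}nM^{-1}\gamma,\qquad U^\T S_XVK=\frac pnDM^{-1},\qquad K^\T V^\T S_XVK=\frac{\tau p}nM^{-1}.
\]
Insert these in \eqref{eq:gamma}, and use $U^\T\hat\beta=\hat\gamma$, $L^\T S_XL=\Lambda+O_p(n^{-1/2}+p/n)$ and $U^\T S_{X\veps}=O_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{The estimated polynomial.} In both parts $p=O(n)$. By Theorem~\ref{thm:upper}(a), $\check\tau$ and $\check\Omega$ are consistent. By its proof and Lemma~\ref{lem:interp}, $\int f\,\dd(\mu_{\check\theta}-\mu_{\theta_*})=O_p(n^{-1/2})$, uniformly over polynomials $f$ of degree at most $2k$ with bounded coefficients.

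Taking $f=\check\pi$ and a trace gives $\sum_j\lambda_j^2\|\gamma_j\|^2\check\pi(\lambda_j)=O_p(n^{-1/2})$. By regularity each $\lambda_j$ is within $o_p(1)$ of some $\check\lambda_l$, and since the $\lambda_j$ are separated, $\check\lambda_j=\lambda_j+o_p(1)$. Now let $f_j(x)=\prod_{l\ne j}(x-\lambda_l)(x-\check\lambda_l)$, which at $\lambda_j$ is bounded away from zero with probability tending to one. Taking $f=(x-\check\lambda_j)f_j$ gives $\check\lambda_j-\lambda_j=O_p(n^{-1/2})$. Taking $f=f_j$ gives $\check\gamma_j=\pm\gamma_j+o_p(1)$. The signs do not affect $\Pi$, so $\check F_l=F_l+o_p(1)$, and the $F_l$ are bounded.

By \eqref{eq:F} and $\check\pi(\lambda_j)=O_p(n^{-1})$,
\[
\beta-\sum_lB_l(\theta_*)\check F_l=\sum_ju_j\gamma_j^\T\{I_r-\lambda_j\check F(\lambda_j)\}=O_p(n^{-1}).
\]
Lemma~\ref{lem:prod} gives $a^\T\{\tilde B_l-B_l(\theta_*)\}=O_p(n^{-1/2})$. Hence
\[
a^\T(\tilde\beta-\beta)b=\mathcal L_n+o_p(n^{-1/2}),\qquad\mathcal L_n=\sum_la^\T\{\tilde B_l-B_l(\theta_*)\}F_lb .
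\]

\emph{Part (a).} Expand $\mathcal L_n$ in the $E_j$. By Lemma~\ref{lem:prod}, the terms with two or more factors have total second moment $O(p/n^2)$. Because of the averaging over orderings, the linear terms sum to $a^\T\dot\Phi b$, where $\dot\Phi$ is the derivative at $\Sigma_*$, in the direction $\bar E=J^{-1}\sum_jE_j$, of
\[
\Phi(S)=\sum_lS_X^lS_{XY}F_l=\beta-\sum_lS_X^l\beta\mathcal R_l+\sum_lS_X^lS_{X\veps}F_l .
\]
Here $\mathcal R(x)=\sum_lx^l\mathcal R_l=I_r-xF(x)$. Let $P_i=u_iu_i^\T$ for $i\le k$ and $P_{k+1}=Q$. The derivative of $\sum_lS_X^l\beta\mathcal R_l$ is $\sum_{i\le k+1}\sum_{j\le k}P_i\bar E_Xu_j\gamma_j^\T\mathcal R[\lambda_i,\lambda_j]$, where the brackets denote a divided difference. The terms with $i\le k$ vanish, since $\mathcal R$ has double zeros at $\lambda_1,\dots,\lambda_k$. Also $\mathcal R(\tau)=I_r-\Pi$, $F(\lambda_j)=I_r/\lambda_j$ and $F(\tau)=\Pi/\tau$. Thus
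\[
\dot\Phi=Q\bar E_XUD^{-1}\gamma(I_r-\Pi)+U\Lambda^{-1}U^\T\bar E_{X\veps}+\tau^{-1}Q\bar E_{X\veps}\Pi .
\]
Now $D^{-1}\gamma(I_r-\Pi)=D^{-1}(M-\tau\gamma\Omega\gamma^\T)M^{-1}\gamma=\tau^{-1}\Lambda^{-1}DM^{-1}\gamma$. Comparing with \eqref{eq:phi}, $\dot\Phi$ is the average of $\phi(Z_i)$ over the blocks. The other observations form at most $J$ intervals of total length $o(n)$, so $a^\T(\dot\Phi-\bar\phi)b=o_p(n^{-1/2})$ by (B). This proves (a).

\emph{Part (b).} Let $\sigma_n^2=n\var(\mathcal L_n)$. The linear terms are uncorrelated with the others and have variance $v_n/(Jn_0)$, which gives the bounds on $\sigma_n^2$.

Group the terms by their largest block index, to get $\mathcal L_n=\sum_{j\le J}\tr(H_jE_j)$. Each $H_j$ is a sum of boundedly many rank-one matrices. Each of those is a product of bounded non-random factors and some of $E_1,\dots,E_{j-1}$, none used twice. As $p=O(n)$, every moment of $\|E_j\|$ is bounded \citep[Theorem 4.6.1]{Vershynin}, and hence so is every moment of the nuclear norm $\|H_j\|_1$. For non-random $H,H'$, let $\mathcal V(H,H')=\cov(Z_1^\T HZ_1,Z_1^\T H'Z_1)$, so that $|\mathcal V(H,H')|\le C\|H\|_1\|H'\|_1$. Put $\mathcal V_j=\mathcal V(H_j,H_j)$.

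We claim that $\var(\mathcal V_j)=O(1/n)$. For an observation $i$ in an earlier block, write $H_j=H'+H''$, where $H'$ is $H_j$ with $Z_i$ set to zero. Then $H''$ is a sum of boundedly many matrices $n_0^{-1}(y^\T Z_i)AZ_iz^\T$ or their transposes, where $y$, $z$ and $A$ are independent of $Z_i$ and their norms have bounded moments. Thus $\mathcal V(H'',H'')$ has $L^2$ norm $O(d/n^2)=O(1/n)$. The linear form $x\mapsto\mathcal V(H',Axz^\T)$ is independent of $Z_i$ and has norm at most $C\|H'\|_1\|A\|\|z\|$. So $\mathcal V(H',H'')$ also has $L^2$ norm $O(1/n)$. The Efron--Stein inequality gives the claim.

Given the earlier blocks, $\sqrt{n_0}\tr(H_jE_j)$ is a normalized sum of independent, identically distributed, centered variables with variance $\mathcal V_j$ and third absolute moment at most $C\|H_j\|_1^3$. By Taylor expansion and the claim, its conditional characteristic function at $t$ is $\exp(-t^2\E\mathcal V_j/2)+o_p(1)$. Conditioning successively for $j=J,\dots,1$ and using bounded convergence, the characteristic function of $\sqrt{n_0}\mathcal L_n$ is $\exp(-t^2\sum_j\E\mathcal V_j/2)+o(1)$. Finally $\sum_j\E\mathcal V_j=n_0\var(\mathcal L_n)$, which is bounded away from zero and infinity. This proves (b).
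\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Let $P_j$ be the projections onto the relevant eigenspaces and $x_j$ their eigenvalues. The weights $w_j=a^\T P_j\Sigma_{XY*}$ are feasible in \eqref{eq:fit}, reproduce the moments $a^\T\Sigma_{X*}^l\Sigma_{XY*}$, and satisfy $\sum_jw_j/x_j=a^\T\beta_*$. The proof of Lemma~\ref{lem:prod} does not use \eqref{eq:model}, so their objective value is $O_p(\rho_{2k-1})$. The first $2k$ moments of the fitted and true measures therefore differ by $O_p(\rho_{2k-1})$, and Lemma~\ref{lem:interp} gives the first claim. The second follows in the same way from $w_j=\Sigma_{YX*}P_j\Sigma_{XY*}$ and $S_Y=\Sigma_{Y*}+O_p(n^{-1/2})$.
\end{proof}

\end{document}
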